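\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSO}{\mathrm{PSO}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}
\title{\bf The ideal of Stein operators of a Gaussian polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
Azmoodeh, Gasbarra and Gaunt described the polynomial Stein operators of the
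standard Gaussian law as a principal maximal right ideal of the first Weyl
algebra, and gave a basis for it. We determine the corresponding ideal for every
polynomial of degree $p\ge3$ in one Gaussian variable. In $d\ge2$ variables we do
so for almost every polynomial of degree $p\ge3$ and, for odd $p$, for almost
every element of the $p$th Wiener chaos over $\R^d$. In these cases the ideal is
maximal. We find the least order and the least degree of its elements in closed
form, describe a basis, and count the operators of any sufficiently large order
and degree. The ideal is principal if and only if an explicit determinant is a
monomial. We deduce the conjecture that the ideal of the Hermite variable
$H_p(N)$ is principal only for $p=1,2$. For $p\ge3$ its Calogero--Moser index is
$(p-1)^2/2$ when $p$ is odd and $p(p-2)/8$ when $p$ is even. We also list all
univariate cubics and quartics whose ideal is principal.
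\end{abstract}

\section{Introduction}

Two definitions fix the subject of the paper. The first follows
\cite{AGG23,AGG22}.

\begin{mydef}\label{def:pso}
Let $Y$ be a real random variable. An operator $S=\sum c_{jk}y^j\partial^k$,
with $\partial=\mathrm d/\mathrm dy$ and finitely many non-zero $c_{jk}\in\R$, is
a \textbf{polynomial Stein operator} for $Y$ if $\E[S\phi(Y)]=0$ for every
Schwartz function $\phi$. We write $\PSO(Y)$ for the set of these operators. The
\textbf{order} of $S\ne0$ is the largest $k$ that occurs in $S$, and its
\textbf{degree} is the largest $j$.
\end{mydef}

Throughout, $N$ is a standard Gaussian vector in $\R^d$, $H_p$ is the monic
Hermite polynomial of degree $p$, and $H_\alpha(x)=\prod_iH_{\alpha_i}(x_i)$.

\begin{mydef}\label{def:adm}
A polynomial $h\in\R[x_1,\dots,x_d]$ of degree $p\ge3$ is \textbf{admissible}
in each of the following cases:
\begin{itemize}
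\item[(I)] $d=1$, with no further condition;
\item[(II)] $d\ge2$ and $h=\sum_{|\alpha|\le p}c_\alpha x^\alpha$, with the
$c_\alpha$ algebraically independent over $\Q$;
\item[(III)] $d\ge2$, $p$ is odd and $h=\sum_{|\alpha|=p}c_\alpha H_\alpha$,
with the $c_\alpha$ algebraically independent over $\Q$.
\end{itemize}
\end{mydef}

Algebraic independence holds for Lebesgue almost every choice of coefficients.
Thus (II) covers almost every polynomial of degree $p$, and (III) covers almost
every element of the $p$th Wiener chaos over $\R^d$ for odd $p$.

Stein's method \cite{Ste72} can be applied to a target law only after a Stein
operator has been chosen for it. For Gaussian polynomials of degree at least
three, such operators are hard to find. Gaunt \cite{Gau19} obtained operators for
$H_3(N)$ and $H_4(N)$ by hand. Azmoodeh, Gasbarra and Gaunt \cite{AGG23} gave an
algorithm which, for $d=1$, finds all operators up to a prescribed order and
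degree. In their computations for $H_p(N)$, $p\ge3$, the least order and the least
degree were never attained by the same operator.

In \cite{AGG22} the same authors treated $\PSO(Y)$ as a right ideal of the first
Weyl algebra. Their main theorem \cite[Theorem 3.1]{AGG22} gives a basis of the
ideal of the standard Gaussian law, and shows that this ideal is maximal and is
generated by $\partial-y$. They also showed that $\PSO(H_p(N))$ is principal for
$p=2$ but not for $p=3,4$, and conjectured that it is principal only for $p=1,2$
\cite[Section 3.3]{AGG22}. This leaves three questions about $Y=h(N)$. What are
the least order and the least degree of a non-zero Stein operator (Q1)? Does the
description of the whole ideal extend to $Y$ (Q2)? When is the ideal principal
(Q3)?

Theorem \ref{thm:main} answers these questions for admissible $h$. Call $h$ even
if $h(-x)=h(x)$; an admissible $h$ can be even only in case (I). Let $q$ be the
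degree of the odd part of $h$, with $q=p$ if $h$ is even, and put
\begin{equation}\label{eq:numbers}
\mu=\begin{cases}(p-1)^d,&h\text{ not even},\\ p/2,&h\text{ even},\end{cases}
\qquad r=\frac{p(\mu-1)}{p-2},\qquad
n_0=\frac{\mu(r-d)}2-\frac{(p-q)r}{2p}.
\end{equation}
One checks that $n_0>0$. For (Q1), the least order is $r$ and the least degree is
$\mu$. For $d=1$ this gives $(r,\mu)=(p,p-1)$, or $(p/2,p/2)$ if $h$ is even.

For (Q2), the ideal is maximal and has a basis governed by a partition of an
integer $n$. This integer is the number of non-zero roots of an explicit
determinant $W$, which is a polynomial of degree $n_0$. For large $T$ and $m$,
the Stein operators of order at most $T$ and degree at most $m$ form a space of
dimension
\[
(T-r+1)(m-\mu+1)-n.
\]

For (Q3), the ideal is principal exactly when $n=0$. We show that $n=n_0$ in
cases (II) and (III), and also for $h=H_p$. The latter proves the conjecture
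(Corollary \ref{cor:hermite}). The principal case is not confined to pure powers.
For instance, the ideal of $(N+\sqrt7)^4+3(N+\sqrt7)^2$ is principal, and Corollary
\ref{cor:low} gives the full list in degrees three and four.

The closest algebraic work concerns the Calogero--Moser index of an ideal of the
Weyl algebra. This is a non-negative integer, arising from the classification of
Berest and Wilson \cite{BW00}, which vanishes exactly for principal ideals. Berest
and Goldberg \cite{BG26} recently expressed the index of the annihilator of a
holonomic function through local data of an annihilating operator of least order.
Our $n$ is this index (Remark \ref{rem:cm}). Their formula takes the operator as
input. For Gaussian polynomials the difficulty is that neither the operator nor
its order was known in general. The work here lies in proving that a certain
differential module is irreducible, and in computing the exact degree of $W$.

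\begin{rem}[\textbf{Test functions}]\label{rem:test}
For admissible $h$, the ideal $\PSO(h(N))$ is unchanged if Schwartz functions are
replaced by $C_c^\infty(\R)$ or by $\R[y]$. Each of these classes defines a proper
right ideal which contains ours (for $\R[y]$, use a cut-off and dominated
convergence), and ours is maximal by Theorem \ref{thm:main}.
\end{rem}

\section{Auxiliary background}

\subsection{The first Weyl algebra}

Let $A$ be the algebra of all operators $\sum c_{jk}y^j\partial^k$ with real
coefficients. It is an integral domain. A non-zero $S\in A$ of degree $m$ can be
written uniquely as $\sum_{j\le m}y^j\beta_j(\partial)$, and we call the polynomial
$\beta_m$ its \emph{top coefficient}. In a product, orders add, degrees add and top
coefficients multiply. We use three standard facts.
\begin{itemize}
\item[(W1)] $A$ has no non-zero finite-dimensional module, as one sees by taking
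the trace of $\partial y-y\partial=1$.
\item[(W2)] The right module $A/\partial A$ is simple and has basis $1,y,y^2,\dots$.
Right multiplication by $y^j\partial^k$ sends $y^i$ to a multiple of $y^{i+j-k}$ (to
zero if $k>i+j$).
\item[(W3)] Let $I$ be a right ideal, and let $S_1,S_2\in I\setminus\{0\}$ have least
order and least degree respectively. For each $S\in I$ there are non-zero
polynomials $a,b$ such that $Sa(y)\in S_1A$ and $Sb(\partial)\in S_2A$. This is
Euclidean division with denominators cleared.
\end{itemize}

\subsection{Reduction by Gaussian integration by parts}\label{sec:red}

Write $h=f_p+\dots+f_0$ with $f_j$ homogeneous of degree $j$. Put $f=f_p$ and
$\nu=(p-1)^d$. Admissible polynomials have the following properties.
\begin{itemize}
\item[(H1)] The only zero of $\nabla f$ in $\C^d$ is the origin.
\item[(H2)] The system $\nabla f(\xi)=\xi$ has $\nu$ distinct solutions in $\C^d$.
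Two different solutions $\xi,\xi'$ satisfy $f(\xi)=f(\xi')$ only if $\xi'=-\xi$.
\item[(H3)] If $q<p$, then $f_q(\xi)\ne0$ for every non-zero solution $\xi$.
\end{itemize}
In case (I) we have $f=ax^p$. The solutions are $0$ and the roots of
$pa\xi^{p-2}=1$, and $f(\xi)=\xi^2/p$, so all three properties are clear. Cases (II)
and (III) are checked in Appendix \ref{app:several}.

By (H1), the derivatives $\partial_1f,\dots,\partial_df$ form a regular sequence. The
quotient of $\R[x]$ by the ideal they generate has Hilbert series
$(1+t+\dots+t^{p-2})^d$. Fix monomials $e_1=1,e_2,\dots,e_\nu$ which form a basis of
it. The next lemma is the usual freeness of the Brieskorn lattice; compare
\cite{Sab06}.

\begin{lem}\label{lem:free}
Let $B$ be a commutative algebra over a field containing the coefficients of $f$.
Let $a,b\in B$, and let $g\in B[x]$ have degree $p$ and leading form $f$. On $B[x]$
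consider the operators $P_i=(\partial_ig)-ax_i+b\partial_i$. Then
$B[x]/\sum_iP_iB[x]$ is a free $B$-module with basis $e_1,\dots,e_\nu$.
\end{lem}

\begin{proof}
Since $p\ge3$, the operator $P_i$ is multiplication by $\partial_if$ plus terms which
raise the degree by less than $p-1$. Induction on the degree shows that the $e_l$
span the quotient.

Suppose that $\sum_lc_le_l=\sum_iP_iu_i$, with $m=\max_i\deg u_i$ as small as
possible, and that the $u_i$ are not all zero. Let $u_i^*$ be the component of $u_i$
of degree $m$. Then $\sum_i(\partial_if)u_i^*$ lies in the span of the $e_l$, so it is
zero. Exactness of the Koszul complex gives $u_i^*=\sum_j(\partial_jf)u_{ij}$ with
homogeneous $u_{ij}=-u_{ji}$. The $P_i$ commute, so replacing $u_i$ by
$u_i-\sum_jP_ju_{ij}$ preserves the relation and lowers $m$. Hence all $u_i$, and
therefore all $c_l$, vanish.
\end{proof}

Let $\delta_i=x_i-\partial_i$ be the divergence operators. We apply the lemma with
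$B=\R[z]$ and $P_i=(\partial_ih)-z\delta_i$, that is, we reduce polynomials by the rule
\begin{equation}\label{eq:rule}
(\partial_ih)\,u\equiv z\,\delta_iu .
\end{equation}
If $h$ is even, this rule preserves parity. We then work with even polynomials only,
and keep only the basis elements $1,x^2,\dots,x^{p-2}$. In every case there remain
$\mu$ basis elements $e_1,\dots,e_\mu$, and
\begin{equation}\label{eq:sumdeg}
\sum_{l=1}^\mu\deg e_l=\frac{\mu d(p-2)}2 .
\end{equation}

\begin{mydef}\label{def:W}
Let $v_j\in\R[z]^\mu$ be the coordinate vector of $h^j$. For $0\le j\le\mu$, let $W_j$
be the determinant of $(v_0,\dots,v_\mu)$ with the column $v_j$ deleted. We put
\[
W=W_\mu=\det(v_0,\dots,v_{\mu-1}).
\]
Let $C(z)$ be the matrix whose columns are the coordinate vectors of
$he_1,\dots,he_\mu$, and let $\chi(y)=\det(y-C(0))$.
\end{mydef}

The matrix $C(0)$ represents multiplication by $h$ on the algebra
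$\R[x]/(\partial_1h,\dots,\partial_dh)$, or on its even part if $h$ is even. The roots of
$\chi$ are therefore the complex critical values of $h$.

Now put $s=1/z$. On $\R(s)[x]$, the operator $D=\mathrm d/\mathrm ds+h$ commutes with
each $s(\partial_ih)-\delta_i$. It therefore acts on $V=\R(s)^\mu$, where
\[
D=\frac{\mathrm d}{\mathrm ds}+C(1/s),\qquad v_j=D^jv_0 .
\]
We call $V$ \emph{irreducible} if its only $D$-stable $\R(s)$-subspaces are $0$ and
$V$.

\begin{lem}\label{lem:fourier}
Let $Y=h(N)$ and $S=\sum_jy^j\beta_j(\partial)$. If $\sum_j\beta_j(s)v_j=0$, then
$S\in\PSO(Y)$. The converse holds if $V$ is irreducible.
\end{lem}

\begin{proof}
By Fourier inversion, $S\in\PSO(Y)$ if and only if
\begin{equation}\label{eq:cf}
\sum_j\beta_j(s)\,\E[Y^je^{sY}]=0\qquad\text{for all }s\in\mathrm i\R .
\end{equation}
Send $u\in\R(s)[x]$ to the function $s\mapsto\E[u(N,s)e^{sY}]$, defined on $\mathrm i\R$
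outside a finite set. By Gaussian integration by parts, this map kills
$(s(\partial_ih)-\delta_i)u$, so it is defined on $V$. It turns $D$ into
$\mathrm d/\mathrm ds$, and it sends $\sum_j\beta_jv_j$ to the left side of
\eqref{eq:cf}. Its kernel is a $D$-stable subspace which does not contain $v_0$.
Both claims follow.
\end{proof}

For $d=1$, a reduction to polynomial identities in the same spirit is
\cite[Proposition 3.2]{AGG23}.

\section{Algebraic structure of the ideal of Stein operators}

\subsection{A general result on generators}

Stafford's theorem \cite{Sta78} shows that every $\PSO(Y)$ has two generators. The
next proposition says which two to take. It is in essence the presentation of ideals
found by Berest and Chalykh \cite{BC07}, and we give a direct proof.

\begin{prop}\label{prop:two}
A non-zero right ideal $I$ of $A$ is generated by any non-zero element $S_1$ of least
order together with any non-zero element $S_2$ of least degree. It is principal if
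and only if one element has both least order and least degree.
\end{prop}

\begin{proof}
By (W3), each element of $Q=(I/(S_1A+S_2A))\otimes\C$ is killed by a non-zero
polynomial in $y$ and by a non-zero polynomial in $\partial$. If $Q\ne0$, choose
$0\ne w\in Q$ and $c\in\C$ with $w(y-c)=0$. Choose $b\ne0$ of least degree with
$wb(\partial)=0$. Then $wb'(\partial)=w[b(\partial),y-c]=0$, a contradiction. The
second claim follows, since orders and degrees add in products.
\end{proof}

\subsection{Algebraic structure of $\PSO(h(N))$}

For $j\ge0$, let $\Delta_j$ be the greatest common divisor in $\R[s,s^{-1}]$ of the
$\mu\times\mu$ minors of $(v_0,\dots,v_{\mu+j-1})$. We normalise it to be a monic
polynomial in $s$ with $\Delta_j(0)\ne0$. The main result is the following.

\begin{thm}\label{thm:main}
Let $h$ be admissible, let $Y=h(N)$, and let $\mu,r,n_0$ be as in \eqref{eq:numbers}.
Let $n$ be the number of non-zero complex roots of $W$, counted with multiplicity.
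\begin{itemize}
\item[(a)] $\deg W=n_0$. If $h$ has $\mu$ distinct complex critical values, then
$n=n_0$. This always happens in cases \emph{(II)} and \emph{(III)}.
\item[(b)] $\PSO(Y)$ is a maximal right ideal of $A$. The least order of its non-zero
elements is $r$ and the least degree is $\mu$. Any element of order $r$ and any
element of degree $\mu$ together generate it.
\item[(c)] For each $j\ge0$ there is $S_j\in\PSO(Y)$ of degree $\mu+j$ with top
coefficient $s^r\Delta_j/\Delta_{j+1}$. For any choice of these operators,
$\{S_j\partial^t:j,t\ge0\}$ is a basis of $\PSO(Y)$ over $\R$. The numbers
$\lambda_j=\deg(\Delta_j/\Delta_{j+1})$ form a partition of $n$.
\item[(d)] Let $T\ge r$ and $m\ge\mu$. The elements of $\PSO(Y)$ of order at most $T$
and degree at most $m$ form a space of dimension at least
\[
(T-r+1)(m-\mu+1)-n .
\]
Equality holds if $T\ge r+n-1$ and $m\ge\mu+n-1$.
\item[(e)] $\PSO(Y)$ is principal if and only if $n=0$, that is, if and only if $W$ is
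a monomial. In particular, it is not principal in cases \emph{(II)} and \emph{(III)}.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:cm}
By (c), $n$ is the number of boxes under the staircase of the ideal, in the sense of
Brian\c{c}on and Maisonobe \cite{BM84}, for the filtration by degree. The
codimension description of the Calogero--Moser index (see \cite{BG26}), applied after
a Fourier transform, therefore identifies $n$ with the index of $\PSO(Y)\otimes\C$.
We do not use this in the proofs. The inequality in (d) is an order--degree curve of
the kind studied in \cite{CJKS13}. It gives a Stein operator of order $r$ and degree
at most $\mu+n$, and one of degree $\mu$ and order at most $r+n$.
\end{rem}

The proof rests on the next two propositions, which are proved in Appendix
\ref{app}.

\begin{prop}\label{prop:deg}
Under \emph{(H1)--(H3)},
\[
\deg W_j\le n_0+\frac{p(\mu-j)}{p-2},\qquad 0\le j\le\mu,
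\]
with equality for $j=1$ and for $j=\mu$.
\end{prop}

\begin{prop}\label{prop:irr}
If $h$ is admissible, then $V$ is irreducible. In cases \emph{(II)} and \emph{(III)},
$\chi$ has distinct roots.
\end{prop}

We first deduce from Proposition \ref{prop:deg} the shape of one particular Stein
operator. Multiply the functions $(-1)^jW_j(1/s)$, $0\le j\le\mu$, by a common
rational function so that they become polynomials $g_0,\dots,g_\mu$ with no common
factor. Put
\[
G=\sum_{j=0}^\mu y^jg_j(\partial).
\]

\begin{lem}\label{lem:G}
Under \emph{(H1)--(H3)}, $G\in\PSO(Y)$, the polynomial $g_\mu$ vanishes to order
exactly $r$ at $s=0$, and
\begin{equation}\label{eq:G}
G=cy+\sum_{k\ge j}c_{jk}y^j\partial^k\qquad\text{with }c\ne0 .
\end{equation}
\end{lem}

\begin{proof}
Cramer's rule gives $\sum_jg_jv_j=0$, so $G\in\PSO(Y)$ by Lemma \ref{lem:fourier}.
Write $\ord_0$ for the order of vanishing at $s=0$. For $2\le j\le\mu$, Proposition
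\ref{prop:deg} gives
\[
\ord_0g_j-\ord_0g_1=\deg W_1-\deg W_j\ge\frac{p(j-1)}{p-2}>j-1,
\]
and the difference equals $r$ when $j=\mu$. In particular $g_j(0)=0$ for $j\ge2$.
Setting $s=0$ in \eqref{eq:cf} gives $g_0(0)+g_1(0)\E Y=0$. The $g_j$ have no common
zero, so $c=g_1(0)\ne0$. Hence $\ord_0g_\mu=r$, and $\ord_0g_j\ge j$ for $j\ge2$.
\end{proof}

By \eqref{eq:G}, $G$ raises the degree of every non-zero polynomial by exactly one.
By (W2), the same is true of its right action on $A/\partial A$. Both actions are
therefore injective.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The degree of $W$ is given by Proposition \ref{prop:deg}. If $\chi$ has distinct
roots, it is the minimal polynomial of $C(0)$. Then $1,h,\dots,h^{\mu-1}$ are linearly
independent modulo $(\partial_1h,\dots,\partial_dh)$, so $W(0)\ne0$. Together with
Proposition \ref{prop:irr}, this proves (a).

Write $I=\PSO(Y)$. By Lemma \ref{lem:fourier} and Proposition \ref{prop:irr}, the map
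$\sum_jy^j\beta_j(\partial)\mapsto\sum_j\beta_j(s)v_j$ identifies $A/I$ with
\[
M=\sum_{j\ge0}\R[s]v_j\ \subseteq\ \Lambda:=\R[s,s^{-1}]^\mu .
\]
Right multiplication by $\partial$ becomes multiplication by $s$, and right
multiplication by $y$ becomes $D$. Since $W\ne0$, the vectors $v_0,\dots,v_{\mu-1}$ form
a basis of $V$. So the least degree in $I$ is $\mu$, and the elements of degree $\mu$
are the non-zero operators $Gb(\partial)$.

\medskip
\noindent\emph{Step 1: maximality.} Let $M'$ be a non-zero submodule of $M$. By
irreducibility, $M'$ spans $V$ over $\R(s)$. Hence $\Lambda/M'[s^{-1}]$ is
finite-dimensional over $\R$, and (W1) gives
\begin{equation}\label{eq:sat}
M'[s^{-1}]=\Lambda .
\end{equation}
Suppose that a maximal right ideal $J$ strictly contains $I$. Taking $M'=J/I$ in
\eqref{eq:sat} shows that $\partial^k\in J$ for some $k$. The simple module $A/J$ then
has a non-zero element killed by $\partial$, so it is isomorphic to $A/\partial A$. But
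$G$ acts injectively on $A/\partial A$, whereas it kills the class of $1$ in $A/J$.
Thus $I$ is maximal.

\medskip
\noindent\emph{Step 2: top coefficients.} Consider the coefficients of $y^{\mu+j}$ in
the elements of $I$ of degree at most $\mu+j$. They form an ideal of $\R[s]$; let $b_j$
be its monic generator. Then $b_0$ is proportional to $g_\mu$, and $b_{j+1}$ divides
$b_j$ because $Iy\subseteq I$. Choose $S_j\in I$ of degree $\mu+j$ with top coefficient
$b_j$. Induction on the degree shows that the $S_j\partial^t$ form a basis of $I$.

We claim that $\ord_0b_j=r$ for all $j$. By (W3), $S_jb(\partial)=GU$ for some $U\in A$
and some polynomial $b\ne0$. If $b(0)=0$, apply both sides to the constant function
$1$. We get $G(U1)=0$, so $U1=0$ and $U\in A\partial$. A factor $\partial$ can then be
cancelled on the right. We may therefore assume that $b(0)\ne0$. Comparing top
coefficients shows that $g_\mu$ divides $b_jb$, so $\ord_0b_j\ge r$. The reverse
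inequality holds because $b_j$ divides $g_\mu$.

Let $M_j=\sum_{i<\mu+j}\R[s]v_i$, so that $M_{j+1}/M_j\cong\R[s]/(b_j)$. Over the
principal ideal domain $\R[s,s^{-1}]$, the index of $M_j[s^{-1}]$ in $\Lambda$ is
$\Delta_j$. Indices are multiplicative, so the claim gives
\[
b_j=s^r\Delta_j/\Delta_{j+1}.
\]
Now $\deg\Delta_0=n$, and $\Delta_j=1$ for large $j$ by \eqref{eq:sat} with $M'=M$.
Hence the non-increasing sequence $(\lambda_j)$ has sum $n$. This proves (c).

If $n=0$, all the $b_j$ are equal. We may then take $S_j$ proportional to $Gy^j$, so
$I=GA$. Conversely, if $I$ is principal, each $b_j$ is proportional to the top
coefficient of a generator. The sequence $(\lambda_j)$ is then constant, and so it is
zero. This proves (e).

\medskip
\noindent\emph{Step 3: where the order is attained.} Let $\mathcal O$ be the ring of
rational functions of $s$ which are bounded at infinity. It is a discrete valuation
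ring with uniformiser $z$. The module $\mathcal L=\sum_{j\ge0}\mathcal Ov_j$ lies in
$\mathcal O^\mu$, so it is free of rank $\mu$. Since $\mathrm d/\mathrm ds$ maps
$\mathcal O$ into $z^2\mathcal O$, the operator $D$ preserves $\mathcal L$ and
$z\mathcal L$. It induces a linear map of the $\mu$-dimensional space
$\mathcal L/z\mathcal L$, with cyclic vector $v_0$. So $v_0,\dots,v_{\mu-1}$ span
$\mathcal L/z\mathcal L$, and by Nakayama's lemma they generate $\mathcal L$. Thus
$v_i=\sum_{j<\mu}\gamma_{ij}v_j$ with $\gamma_{ij}\in\mathcal O$.

If $0\ne S=\sum_iy^i\beta_i(\partial)\in I$, then
$\beta_j=-\sum_{i\ge\mu}\beta_i\gamma_{ij}$ for $j<\mu$. It follows that
\begin{equation}\label{eq:order}
\text{the order of $S$ equals }\max_{i\ge\mu}\deg\beta_i .
\end{equation}

\noindent\emph{Step 4: counting.} Let $Q$ be the span of the monomials $y^i\partial^k$
with $i\ge\mu$ and $k\ge r$. Let $\pi:A\to Q$ delete all other monomials. Order the
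monomials lexicographically, comparing $i$ first. By (c), the leading monomials of the
non-zero elements of $I$ are exactly the $y^{\mu+j}\partial^{r+t}$ with $t\ge\lambda_j$.
Hence $\pi$ is injective on $I$ and preserves the degree there. Moreover, the $n$
monomials
\begin{equation}\label{eq:boxes}
y^{\mu+j}\partial^{r+t},\qquad j\ge0,\quad 0\le t<\lambda_j,
\end{equation}
span a complement of $\pi(I)$ in $Q$. Every non-zero element of $I$ has order at least
$r$, so \eqref{eq:order} shows that $\pi$ also preserves the order on $I$.

The space in (d) is therefore isomorphic to $\pi(I)\cap Q_{T,m}$, where $Q_{T,m}$
consists of the elements of $Q$ of order at most $T$ and degree at most $m$. This
intersection has codimension at most $n$ in $Q_{T,m}$. The codimension is exactly $n$
when $Q_{T,m}$ contains the monomials \eqref{eq:boxes}, all of which have $j,t\le n-1$.
Since $\dim Q_{T,m}=(T-r+1)(m-\mu+1)$, this proves (d).

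Taking $T=r$ and $m=\mu+n$ shows that the order $r$ is attained. Proposition
\ref{prop:two} now completes the proof of (b).
\end{proof}

\begin{ex}
For almost every element of the third Wiener chaos over $\R^2$, the least order of a
Stein operator is $9$, the least degree is $4$, and $n=14$. Over $\R^3$ the three
numbers are $21$, $8$ and $72$.
\end{ex}

\subsection{Hermite polynomials, cubics and quartics}

In this subsection $d=1$. We begin with the conjecture of \cite{AGG22}.

\begin{cor}\label{cor:hermite}
For $p\ge1$, the ideal $\PSO(H_p(N))$ is principal if and only if $p\in\{1,2\}$. For
$p\ge3$, its least order $r$, least degree $\mu$ and index $n$ are
\[
(r,\mu,n)=\begin{cases}
\big(p,\ p-1,\ (p-1)^2/2\big),&p\text{ odd},\\[1mm]
\big(p/2,\ p/2,\ p(p-2)/8\big),&p\text{ even}.
\end{cases}
\]
In particular, for $p\ge3$ no Stein operator has both least order and least degree.
\end{cor}

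\begin{proof}
The cases $p=1,2$ are in \cite{AGG22}. They also follow from Proposition
\ref{prop:two}, because $\partial-y$ and $2(y+1)\partial-y$ have order one and degree
one, and no non-zero Stein operator of these laws has order zero or degree zero.

Let $p\ge3$. The critical points of $H_p$ are the $p-1$ real zeros of $H_{p-1}$, and
$H_p$ does not vanish at them. We use Sonin's classical argument
\cite[Chapter VII]{Sze75}. The equation $H_p''-xH_p'+pH_p=0$ gives
\[
\Big(H_p^2+\frac1p(H_p')^2\Big)'=\frac{2x}p(H_p')^2 .
\]
So the values of $|H_p|$ at the critical points increase strictly with $|x|$. By
parity, $H_p$ has $p-1$ distinct critical values if $p$ is odd, and $p/2$ if $p$ is
even. Now apply Theorem \ref{thm:main} and Proposition \ref{prop:two}.
\end{proof}

\begin{ex}
For $h=H_3$, the rule \eqref{eq:rule} gives $W=(z^2-18)/9$. Hence $g_2$ is
proportional to $s^3(1-18s^2)$. This agrees with the operator
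\[
y-6\partial-99y\partial^2+(216-27y^2)\partial^3+486y\partial^4+(486y^2-1944)\partial^5
\]
of \cite{Gau19}, in which the coefficient of $y^2$ is $-27\partial^3(1-18\partial^2)$.
\end{ex}

The next result shows that $n$ can drop to zero in unexpected cases. An affine change
of $y$ induces an automorphism of $A$, so it does not affect whether the ideal is
principal.

\begin{cor}\label{cor:low}
Let $h\in\R[x]$ have degree $3$ or $4$. Then $\PSO(h(N))$ is principal if and only if
$h=a\tilde h+b$, where $a,b\in\R$, $a\ne0$, and $\tilde h$ is one of
\[
x^3,\qquad x^4,\qquad (x\pm1)^4,\qquad (x\pm\sqrt7)^4+3(x\pm\sqrt7)^2,
\]
with the same sign in both places in the last polynomial.
\end{cor}

\begin{proof}
For $h=x^3+a_1x^2+a_2x$, the rule \eqref{eq:rule} gives $9W=z^2-a_1z+6a_2-2a_1^2$. This
is a monomial only when $a_1=a_2=0$.

In degree four we may take $h=u^4/4+\alpha u^2/2+\beta u$ with $u=x+m$. The rule
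becomes
\[
u^{k+3}\equiv-(\alpha-z)u^{k+1}-(\beta+mz)u^k-kzu^{k-1},\qquad k\ge0 .
\]
Put $X=\alpha+z$ and $Z=3\beta-mz$. Up to terms independent of $u$, we find that
$4h\equiv Xu^2+Zu$ and
\begin{align*}
16h^2\equiv{}&\big(Z^2-(\alpha-z)X^2-4z(\alpha+2z)\big)u^2\\
&+\big(X(\beta+mz)(\alpha-3z)-8\beta X(\alpha-z)+z(7mz-9\beta)\big)u .
\end{align*}
If $m=\beta=0$, then $h$ is even and $4W=\alpha+z$. This is a monomial exactly when
$\alpha=0$. Otherwise $h$ is not even, and
\begin{align*}
64W={}&2mz^4+(4\alpha m+m-m^3-2\beta)z^3+(9\beta m^2+2\alpha^2m-3\alpha m-15\beta)z^2\\
&+3\beta(2\alpha^2-\alpha-9\beta m)z+\beta(27\beta^2+4\alpha^3).
\end{align*}
If $m=0\ne\beta$, the coefficients of $z^3$ and $z^2$ are both non-zero. If
$\beta=0\ne m$, then $W$ is a monomial exactly when $m^2=4\alpha+1$ and
$\alpha(2\alpha-3)=0$. This means that $(\alpha,m^2)$ is $(0,1)$ or $(3/2,7)$.

Finally, suppose that $m\beta\ne0$ and that $W$ is a monomial. The constant term
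vanishes, so $\alpha=-3t^2$ and $\beta=2t^3$ for some real $t\ne0$. The coefficient of
$z$ vanishes, so $mt=t^2+1/6$. The coefficient of $z^2$ is then
$t\big((6t^2-1)^2+1\big)\ne0$, a contradiction.
\end{proof}

\begin{rem}
Principal ideals occur in every degree. By the recursion for Gaussian moments and
Remark \ref{rem:test}, $\PSO(N^p)$ contains
\[
y-\prod_{i=1}^{p/2}(py\partial+2i-1)\quad\text{or}\quad
y-p\prod_{\substack{1\le i\le p\\ 2i-1\ne p}}(py\partial+2i-1)\,\partial ,
\]
according as $p\ge3$ is even or odd. These operators have order $r$ and degree $\mu$,
so they are generators.

Three things are not determined here. In degree at least five, Theorem
\ref{thm:main}(e) gives a criterion for the principal cases, but we do not list them.
We have not computed the partition $(\lambda_j)$ for general $H_p$. Elements of a
chaos of even order with $d\ge2$ are not covered.
\end{rem}

\appendix
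\section{Further proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:deg}}

Put $h_\varepsilon(x)=\varepsilon^ph(x/\varepsilon)=\sum_j\varepsilon^{p-j}f_j(x)$. Apply
Lemma \ref{lem:free} over $\R[\varepsilon,\tau]$ to the operators
$(\partial_ih_\varepsilon)-x_i+\tau\partial_i$. Define
$w_j(\varepsilon,\tau)\in\R[\varepsilon,\tau]$ in the same way as $W_j$, using the
coordinates of the powers of $h_\varepsilon$.

With $z=\varepsilon^{2-p}$, the substitution $x\mapsto x/\varepsilon$ transforms
$(\partial_ih)-z\delta_i$ into
$\varepsilon^{1-p}\big((\partial_ih_\varepsilon)-x_i+\varepsilon^2\partial_i\big)$. So, at
$\tau=\varepsilon^2$, the $l$th coordinate of $h_\varepsilon^{\,i}$ equals
$\varepsilon^{pi-\deg e_l}$ times the $l$th coordinate of $v_i(\varepsilon^{2-p})$. Put
$\kappa=(p-q)(\mu-1)/2$. By \eqref{eq:numbers} and \eqref{eq:sumdeg},
\[
w_j(\varepsilon,\varepsilon^2)=\varepsilon^{(p-2)n_0+\kappa+p(\mu-j)}\,W_j(\varepsilon^{2-p}).
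\]
It is therefore enough to show that $w_j(\varepsilon,\varepsilon^2)$ vanishes to order at
least $\kappa$ at $\varepsilon=0$, and to order exactly $\kappa$ when $j\in\{1,\mu\}$.

First, $\varepsilon^\kappa$ divides $w_j(\varepsilon,\tau)$. This needs proof only when
$q<p$, in which case $p$ is even and $\mu=\nu$. Modulo $\varepsilon^{p-q}$, the
polynomial $h_\varepsilon$ is even and the reduction preserves parity. So the
coordinates of $h_\varepsilon^{\,i}$ along the odd monomials $e_l$ are divisible by
$\varepsilon^{p-q}$. There are $(\mu-1)/2$ such monomials, because the Hilbert series
takes the value $1$ at $t=-1$. This proves the divisibility. It follows that
$w_j(\varepsilon,\varepsilon^2)$ and $w_j(\varepsilon,0)$ have the same coefficient of
$\varepsilon^\kappa$.

For $\tau=0$ and fixed $\varepsilon$, the quotient is the $\nu$-dimensional algebra
$\R[x]/(\nabla h_\varepsilon-x)$. By (H2), at $\varepsilon=0$ it has $\nu$ distinct
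complex zeros. These are therefore non-degenerate, and they continue to analytic
solutions $\xi_b(\varepsilon)$ of $\nabla h_\varepsilon(\xi)=\xi$. If $h$ is even, keep
the solution $0$ and one solution from each opposite pair. In all cases we have $\mu$
solutions, and the matrix $(e_l(\xi_b))$ is invertible at $\varepsilon=0$. Put
$\eta_b=h_\varepsilon(\xi_b)$. Evaluating at the $\xi_b$ gives
\begin{equation}\label{eq:vdm}
w_j(\varepsilon,0)\det\big(e_l(\xi_b)\big)
=\det\big(\eta_b^{\,i}\big)_{0\le i\le\mu,\ i\ne j}
=\sigma_{\mu-j}(\eta)\prod_{a<b}(\eta_b-\eta_a),
\end{equation}
where $\sigma_k$ is the $k$th elementary symmetric polynomial. By (H2), exactly one
$\eta_b$ vanishes at $\varepsilon=0$. Hence $\sigma_0$ and $\sigma_{\mu-1}$ are non-zero
there.

If $q=p$, then $\kappa=0$. No two of our solutions are opposite, so the $\eta_b(0)$ are
distinct, and the proof is complete.

If $q<p$, the factors $\eta_b-\eta_a$ which vanish at $\varepsilon=0$ come from the
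$(\mu-1)/2$ pairs $\pm\xi$ of non-zero solutions. We show that each vanishes to order
exactly $p-q$. Let $h_\varepsilon^+$ be the even part of $h_\varepsilon$, and let
$\pm\xi^+(\varepsilon)$ be the solutions of $\nabla h^+_\varepsilon(x)=x$ near $\pm\xi$.
Both $\Hess f$ and $\nabla f_q$ are even. So the corresponding solutions for
$h_\varepsilon$ are
\[
\pm\xi^+(\varepsilon)+\varepsilon^{p-q}\big(\zeta+O(\varepsilon)\big),
\qquad\text{where}\quad(\Hess f(\xi)-\mathrm{Id})\zeta=-\nabla f_q(\xi).
\]
Euler's identity gives $(\Hess f(\xi)-\mathrm{Id})\xi=(p-2)\xi$. Therefore
\[
\nabla f(\xi)\cdot\zeta=\xi\cdot\zeta=-\frac{q}{p-2}f_q(\xi).
\]
The two values of $h_\varepsilon$ thus differ by
\[
2\varepsilon^{p-q}\Big(1-\frac q{p-2}\Big)f_q(\xi)+O(\varepsilon^{p-q+1}).
\]
The leading coefficient is non-zero by (H3), since $q$ is odd and $p-2$ is even. The
product in \eqref{eq:vdm} therefore vanishes to order exactly $\kappa$. \qed

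\subsection{Proof of Proposition \ref{prop:irr} in case (I)}

Let $\delta=x-\mathrm d/\mathrm dx$ and
\[
\widetilde{\mathcal M}=\C[x,s]\big/(sh'-\delta)\C[x,s].
\]
This is a left module over the complex Weyl algebra generated by $s$ and $D$. If $h$ is
not even, put $\mathcal M=\widetilde{\mathcal M}$ and $F=\C(x)$. If $h$ is even, let
$\mathcal M$ be the direct summand of $\widetilde{\mathcal M}$ which is even in $x$, and
put $F=\C(x^2)$. In both cases $[F:\C(h)]=r$.

We prove that $\mathcal M$ is simple. This suffices, because
$V\otimes\C=\C(s)\otimes_{\C[s]}\mathcal M$, and every non-zero subspace of it meets
the image of $\mathcal M$ non-trivially.

\medskip
\noindent\emph{Step 1: $\mathcal M$ embeds in $F$.} Define $Lu=\delta(u/h')$ for
$u\in\C(x)$, so that $hL-Lh=1$. The map $\sum_js^ju_j\mapsto\sum_jL^ju_j$, where
$u_j\in\C[x]$, is well defined on $\widetilde{\mathcal M}$. It turns $s$ into $L$ and $D$
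into multiplication by $h$, and it sends $\mathcal M$ into $F$.

To see that it is injective, represent a non-zero class by $\sum_{j\le k}s^ju_j$ with
$k$ as small as possible. The case $k=0$ is trivial. If $k\ge1$, then $h'$ does not
divide $u_k$, by minimality. So $u_k/h'$ has a pole at some zero $a$ of $h'$, of
multiplicity $e-1$ say. The operator $L$ raises the order of a pole at $a$ by exactly
$e$. Hence $L^ku_k$ has a pole of order at least $(k-1)e+2$. For $j<k$, the function
$L^ju_j$ has a pole of order at most $(k-1)e$. The image of the class is therefore
non-zero.

\medskip
\noindent\emph{Step 2: for $0\ne u\in F$, the functions $u,Lu,\dots,L^{r-1}u$ form a
basis of $F$ over $\C(h)$.} Let $x_1(y),\dots,x_r(y)$ be the local branches of $h^{-1}$
near a generic point, with one branch taken from each opposite pair if $h$ is even.
Put
\[
\psi_b(y)=\frac{u(x_b)}{h'(x_b)}\,e^{-x_b^2/2}.
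\]
Replacing $u$ by $Lu$ replaces $\psi_b$ by $-\psi_b'$. A dependence relation would thus
give a linear differential equation of order less than $r$ satisfied by all the
$\psi_b$. So it is enough to show that $\psi_1,\dots,\psi_r$ are linearly independent
over $\C$.

We first check that $x_b^2-x_a^2$ is not constant for $a\ne b$. Write
$h(x)=h_0(x^2)+xh_1(x^2)$, and suppose that $x_b^2=x_a^2+c$. If $h$ is even, then
$h_0(t+c)=h_0(t)$ identically. So $c=0$, contrary to the choice of branches. If $h$ is
not even, then
\[
x_b=\frac{h(x_a)-h_0(x_a^2+c)}{h_1(x_a^2+c)}
\]
is a rational function of $x_a$. So $x^2+c$ is a square in $\C(x)$, and $c=0$. Then
$x_b=-x_a$, which forces $h$ to be even, a contradiction.

Now suppose that the functions $e^{-x_b^2/2}$ satisfy a linear relation with algebraic
coefficients, and take a shortest one. Divide by one of its terms and differentiate.
By minimality, all the terms of the divided relation are constant. Hence
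$e^{(x_a^2-x_b^2)/2}$ is algebraic for some $a\ne b$. This is impossible: a non-constant
algebraic function has a pole on its compact Riemann surface, and its exponential has
an essential singularity there.

\medskip
\noindent\emph{Step 3: no proper quotient.} Suppose that $\mathcal M'$ is a non-zero
proper submodule of $\mathcal M$. By Steps 1 and 2, each element of
$\mathcal M/\mathcal M'$ is killed by a non-zero polynomial in $D$. The module
$\mathcal M$ is finitely generated, because $\C[x]$ is finite over $\C[h]$. So
$\mathcal M/\mathcal M'$ has a simple quotient. This quotient contains an eigenvector of
$D$, with eigenvalue $c$ say. It is therefore isomorphic to $\C[s]$, with $D$ acting as
$c+\mathrm d/\mathrm ds$.

We obtain a non-zero homomorphism $\Phi:\widetilde{\mathcal M}\to\C[s]$, taken to be zero
on the odd summand if $h$ is even. For $u\in\C[x]$ it satisfies
\begin{equation}\label{eq:Phi}
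\Phi((h-c)u)=\frac{\mathrm d}{\mathrm ds}\Phi(u),\qquad s\,\Phi(h'u)=\Phi(\delta u).
\end{equation}
By the first identity and finiteness over $\C[h]$, the degrees of the polynomials
$\Phi(u)$ are bounded. Let $k$ be the largest of them, and let $\ell(u)$ be the
coefficient of $s^k$ in $\Phi(u)$. Then $\ell\ne0$. By \eqref{eq:Phi}, $\ell$ vanishes on
the multiples of $h-c$ and of $h'$. Hence it vanishes on the multiples of
$\gamma=\gcd(h-c,h')$.

Write $h-c=\gamma\rho$ and $h'=\gamma\theta$. Since $h'\rho=(h-c)\theta$, the identities
\eqref{eq:Phi} give
\[
\Phi(\delta(\rho u))=s\frac{\mathrm d}{\mathrm ds}\Phi(\theta u).
\]
Comparing coefficients of $s^k$ shows that $\ell\circ\Theta=0$, where
\[
\Theta u=k\theta u+(\rho u)'-x\rho u .
\]
Let $a$ be a zero of $\gamma$, and let $e$ be its multiplicity as a zero of $h-c$. Then
$\rho$ has a simple zero at $a$, and $\theta(a)=e\rho'(a)$. Thus $\Theta$ preserves each
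ideal $(x-a)^i\C[x]$. On $(x-a)^i\C[x]/(x-a)^{i+1}\C[x]$ it acts as the non-zero scalar
$(ke+i+1)\rho'(a)$. Consequently $\Theta$ induces a bijection of $\C[x]/(\gamma)$. This
forces $\ell=0$, a contradiction. \qed

\subsection{Proof of (H1)--(H3) and Proposition \ref{prop:irr} in cases (II) and
(III)}\label{app:several}

Let $K=\Q(c_\alpha)$. We use the following principle. If a set of complex coefficient
vectors is constructible over $\Q$ and has non-empty interior, then it contains every
vector with algebraically independent entries.

\medskip
\noindent\emph{Step 1: \emph{(H1)--(H3)} hold.} This is a standard genericity statement
about eigenvectors of forms; compare \cite{CS13}. For $f$ near $\sum_ix_i^p$, property
(H1) holds, and $\nabla f(\xi)=\xi$ has $\nu$ non-degenerate solutions depending
analytically on $f$. They are the critical points of $f(x)-x\cdot x/2$, and the critical
values are $(1-p/2)f(\xi)$. When $f$ moves in the direction of a form $u$ of degree $p$,
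the critical value at $\xi$ has derivative $u(\xi)$.

Suppose that two solutions satisfy $u(\xi)=u(\xi')$ for all such $u$. Then
$\xi'=\omega\xi$ with $\omega^p=1$. If $\xi\ne0$, the equation also gives
$\omega^{p-2}=1$. So $\xi'=\pm\xi$. It follows that (H2) holds on a non-empty open set
of forms $f$.

Property (H3) is relevant only in case (II) with $p$ even. There $q=p-1$, and (H3) holds
for generic $f_{p-1}$. The principle now gives (H1)--(H3).

\medskip
\noindent\emph{Step 2: $\chi$ is irreducible over $K$.} Let $\tilde h=x^p+x$ in case (II)
and $\tilde h=H_p$ in case (III). This polynomial has $p-1$ distinct critical values;
for $H_p$ this was shown by Sonin's argument in the proof of Corollary
\ref{cor:hermite}. For generic $t_i$, the polynomial $\sum_it_i\tilde h(x_i)$ satisfies
(H1) and has $\mu$ distinct critical values. These two properties persist nearby, so by
the principle $\chi$ has distinct roots.

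We claim that for each $x\in\C^d$, the equations $\nabla h(x)=0$ are $d$ independent
linear conditions on the coefficients $c_\alpha$. In case (II) this is clear from the
linear terms of $h$. In case (III), suppose that $\omega\cdot\nabla H_\alpha(x)=0$ for all
$|\alpha|=p$, with $0\ne\omega\in\C^d$. The operator $\omega\cdot\nabla$ acts on the
$H_\alpha$ by the same formula as on the monomials $x^\alpha$. So it maps their span onto
the span of the $H_\beta$ with $|\beta|=p-1$. In particular,
\[
H_{p-1}(x_2)=0,\qquad x_1H_{p-2}(x_2)=0,\qquad H_{p-1}(x_1)=0 .
\]
Consecutive Hermite polynomials have no common zero, so $x_1=0$. But $H_{p-1}(0)\ne0$,
since $p$ is odd. This proves the claim.

Regard the $c_\alpha$ as indeterminates. By the claim, the equations $\nabla h=0$ define
a vector bundle over $\C^d$, so $\Q[c_\alpha,x]/(\nabla h)$ is an integral domain. Its
localisation $K[x]/(\nabla h)$ has finite dimension $\mu$ over $K$, and so it is a field.
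The characteristic polynomial $\chi$ of the element $h$ is then a power of an
irreducible polynomial. Since $\chi$ has distinct roots, it is irreducible.

\medskip
\noindent\emph{Step 3: irreducibility over $K$.} The matrix $C(z)$ has entries in $K[z]$,
so $V_K=K(s)^\mu$ is a module over $\mathcal D=K(s)[D]$. Let $\mathcal O_K\subset K(s)$ be
the ring of functions bounded at infinity. If $U$ is a submodule of $V_K$, then
$U\cap\mathcal O_K^\mu$ is a $D$-stable direct summand of $\mathcal O_K^\mu$. Its reduction
modulo $z$ is a $C(0)$-invariant subspace of $K^\mu$, of dimension $\dim U$. By Step 2,
$U$ is $0$ or $V_K$. So $V_K$ is simple.

\medskip
\noindent\emph{Step 4: passage from $K$ to $\R$.} We may take the $g_j$ in $K[s]$. Put
$\widehat G=\sum_jg_j(s)D^j$. Since $W\ne0$, we have
$V_K\cong\mathcal D/\mathcal D\widehat G$. Hence
$\operatorname{Hom}_{\mathcal D}\big(V_K,K((s))\big)$ is the space of formal Laurent series
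solutions of $\widehat G$, with $D$ acting as $\mathrm d/\mathrm ds$.

By \eqref{eq:G}, $\widehat Gs^m=cms^{m-1}+O(s^m)$ for every integer $m$. So every non-zero
solution has valuation zero, and the solution space has dimension at most one. By
\eqref{eq:cf}, it contains $\sum_m\E[Y^m]s^m/m!\in K[[s]]$. This one-dimensional space
over $K$ is a vector space over the division algebra
$\operatorname{End}_{\mathcal D}(V_K)$. Therefore $\operatorname{End}_{\mathcal D}(V_K)=K$.

By Jacobson's density theorem, $\mathcal D$ can send any finitely many $K$-linearly
independent elements of $V_K$ to arbitrary elements of $V_K$. It follows that
$V_K\otimes_K\R$ is simple over $\mathcal D\otimes_K\R$. This module embeds in $V$ and
contains $\R[s]^\mu$. So every non-zero $D$-stable subspace of $V$ meets it
non-trivially, hence contains it, and hence equals $V$. \qed

\end{document}
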